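\documentclass[a4paper]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\bi}{\mathbf i}
\newcommand{\bu}{\mathbf u}
\newcommand{\W}{\mathcal W}

\title[Multi-cut risk profiles]{Multi-Cut Risk Profiles under Bowl-Shaped Loss:\\
Discrete Convexity, Local Optimality, and Sharp Tie Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom

\begin{abstract}
We consider the representation of a random variable with finite, equally spaced
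support by $k$ ordered regimes. The loss is continuous, vanishes at the origin
and increases strictly away from it on each side; it need not be convex or
symmetric. For log-concave masses we prove that the optimized risk interpolates
to a convex function of the $k-1$ cumulative masses. A partition is then optimal
as soon as no transfer of one site between two regimes improves it, and the
number of optimal partitions is at most the $k$th central trinomial coefficient.
The bound drops to $\binom{k}{\lfloor k/2\rfloor}$ for differentiable losses
whose only critical point is the origin, and to the Fibonacci number $F_{k+1}$
if, in addition, the masses are strictly log-concave. All three bounds are
attained for every $k$. This extends a result of Nistor and Popescu for one cut
and quadratic loss. Under their weaker hypothesis of log-concave cumulative and
survival sequences, we prove one-cut convexity for every convex loss in our
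class, and we show that with two cuts optimal partitions can be arbitrarily far
apart.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A monetary risk measure reports a random loss through a single number
\cite{artzner}. Nistor and Popescu proposed to report instead a threshold and
two levels, chosen so that the resulting step function approximates the loss as
well as possible \cite{np-continuous,np-onecut,np-convex}. With more levels one
meets the classical problems of optimal grouping, scalar quantization and
multilevel thresholding \cite{fisher,lloyd,otsu}.

Our setting is the following. A random variable $X$ takes $n$ equally spaced
values, with masses $p_1,\ldots,p_n$. We divide the support into $k$ consecutive
regimes $A_1,\ldots,A_k$, where $2\leq k\leq n$, and minimize
\begin{equation}\label{eq:objective}
 \sum_{r=1}^k\E\bigl[G(X-m_r)\1_{\{X\in A_r\}}\bigr]
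\end{equation}
over the levels $m_r$ and the cuts. The loss $G$ is \emph{bowl-shaped}: it is
continuous, $G(0)=0$, and it is strictly decreasing on $(-\infty,0]$ and strictly
increasing on $[0,\infty)$. We call $G$ \emph{regular} if it is also
differentiable on $\R$ and $G'(x)\neq0$ for $x\neq0$. The powers $|x|^q$ with
$q>1$, the Huber loss and the nonconvex loss $1-e^{-x^2}$ are regular. The powers
with $0<q\leq1$ and the check loss are bowl-shaped but not regular.

The closest earlier result is \cite[Theorem~3.1]{np-onecut}, which treats $k=2$
and $G(x)=x^2$. It states that if the cumulative and survival sequences are
log-concave, in particular if $(p_i)$ is, then the optimized risk is a convex
polygonal function of the mass to the left of the cut, and the optimal cut is
unique up to a tie between two neighbours. The proof uses closed formulas for the
quadratic loss. The sequel \cite{np-convex} allows convex losses, again with one
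cut, and is concerned with stability and computation.

For log-concave masses we remove both restrictions. With any number of cuts and
any bowl-shaped loss, the risk has a convex piecewise affine interpolation in
cumulative-mass coordinates, and optimality can be checked locally
(Theorem~\ref{thm:convexity}). We also find the exact form that near uniqueness
takes for $k$ regimes (Theorem~\ref{thm:ties}). In two optimal partitions the
numbers of sites in a given regime differ by at most two, and by at most one if
the loss is regular. If the loss is regular and the masses are strictly
log-concave, each cut moves by at most one site. This gives three bounds on the
number of optimal partitions. They do not depend on $n$, and none can be lowered.

Log-concavity of the masses is stronger than the cumulative hypothesis of
\cite{np-onecut}, and with several cuts it cannot be replaced by it. For $k\geq4$
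and a regular loss it is equivalent to the convexity of our profile. For $k=3$
and quadratic loss, the cumulative hypothesis allows optimal partitions that are
arbitrarily far apart. For one cut it does suffice, for every convex bowl-shaped
loss (Theorem~\ref{thm:one-cut}), and this contains the theorem quoted above.

For log-concave densities and suitable convex losses, the uniqueness of a locally
optimal quantizer goes back to Fleischer, Trushkin and Kieffer
\cite{fleischer,trushkin,kieffer}; see also \cite{mease-nair}. That statement is
false on a lattice, where Lloyd's conditions have nonoptimal solutions even for
the uniform law on six points. Our results may be read as its lattice
counterpart. They use three known ideas. The interpolation is the Lov\'asz
extension \cite{lovasz}, taken box by box as in the theory of
$L^\natural$-convex functions \cite{favati-tardella,murota}, but on the uneven
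grid of cumulative masses. One of the inequalities we need is the Monge property
behind fast dynamic programming for \eqref{eq:objective} \cite{wu,gronlund}.
Finally, nonconvex losses are handled by a likelihood-ratio argument in the
manner of Karlin and Rubin \cite{karlin-rubin} and of Quah and Strulovici
\cite{quah-strulovici}.

The paper is arranged as follows. Section~\ref{sec:profile} constructs the
profile and computes its slopes. Convexity and the local test are proved in
Section~\ref{sec:lattice}. Section~\ref{sec:ties} bounds the ties and shows that
the bounds are attained. Section~\ref{sec:cumulative} examines the cumulative
hypothesis, and Section~\ref{sec:conclusion} concludes.

\section{The multi-regime risk representation}\label{sec:profile}

This section reduces the convexity of the profile to inequalities between the
marginal costs of single atoms.

After replacing $G$ by $G(h\,\cdot)$, where $h$ is the spacing, we may assume
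that the support is $\{1,\ldots,n\}$. Throughout, $G$ is bowl-shaped, all $p_i$
are positive, $2\leq k\leq n$, and
\[
 P_i:=\sum_{j\leq i}p_j,\qquad T_i:=\sum_{j\geq i}p_j .
\]
A \emph{block} is a set $[i,j]:=\{i,\ldots,j\}$. The cost of the block $[a+1,b]$
is
\[
 c(a,b):=\min_{m\in\R}\sum_{a<y\leq b}p_yG(y-m),\qquad 0\leq a\leq b\leq n,
\]
with $c(a,a)=0$. A \emph{partition} is a vector of cuts
$\bi=(i_1,\ldots,i_{k-1})$ with $0=:i_0\leq i_1\leq\cdots\leq i_k:=n$. Its $r$th
regime is $[i_{r-1}+1,i_r]$, of \emph{size} $s_r:=i_r-i_{r-1}$, and its risk is
\[
 W(\bi):=\sum_{r=1}^kc(i_{r-1},i_r).
\]
A partition is \emph{optimal} if it minimizes $W$. Nothing is lost by using
consecutive regimes. Indeed, for $m<m'$ the difference $G(y-m)-G(y-m')$ is
negative for $y\leq m$, positive for $y\geq m'$ and increasing in between, so
$\min W=\min_{m_1,\ldots,m_k}\E\min_rG(X-m_r)$.

For $1\leq i\leq j\leq n$, the marginal costs of the first and of the last atom
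of $[i,j]$ are
\[
 R(i,j):=\frac{c(i-1,j)-c(i,j)}{p_i},\qquad
 L(i,j):=\frac{c(i-1,j)-c(i-1,j-1)}{p_j}.
\]
Both vanish when $i=j$. Moving the $r$th cut from $y-1$ to $y$ changes the risk
by
\begin{equation}\label{eq:update}
 p_y\bigl(L(i_{r-1}+1,y)-R(y,i_{r+1})\bigr).
\end{equation}
For quadratic loss, $R(i,n)$ and $L(1,i)$ are the squared residual radii of
\cite{np-onecut}. Reversing the support and replacing $G(x)$ by $G(-x)$ exchanges
the roles of $R$ and $L$. We refer to this as \emph{reflection}.

It is convenient to place the first atom of a block at the origin. For
nonnegative weights $w=(w_0,\ldots,w_d)$ put
\[
 J_w(m):=\sum_{y=0}^dw_yG(y-m),\qquad V(w):=\min_mJ_w(m).
\]
If $w\neq0$, minimizers exist and lie in the convex hull of the support of $w$.
We call them the \emph{centers} of $w$, and we use the same word for blocks. Let
$w^\circ$ be $w$ with $w_0$ replaced by $0$. When $w_0=1$, set
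\[
 M(w):=V(w)-V(w^\circ).
\]
Thus $R(i,j)=M(w)$ for $w_y=p_{i+y}/p_i$, $0\leq y\leq j-i$.

\begin{lemma}[Cost of an end atom]\label{lem:atom}
Let $w_0=1$ and $w^\circ\neq0$. Let $m$ be a center of $w$ and $m^\circ$ a center
of $w^\circ$. Then $M(w)>0$ and
\[
 G(-m)\leq M(w)\leq G(-m^\circ).
\]
Equality holds on the left exactly when $m$ is a center of $w^\circ$, and on the
right exactly when $m^\circ$ is a center of $w$. If $G$ is regular, $w$ and
$w^\circ$ have no common center, so both inequalities are strict.
\end{lemma}

\begin{proof}
Since $J_w(z)=J_{w^\circ}(z)+G(-z)$, we have
\[
 M(w)=G(-m)+\bigl[J_{w^\circ}(m)-V(w^\circ)\bigr]
     =G(-m^\circ)-\bigl[J_w(m^\circ)-V(w)\bigr].
\]
This gives the inequalities and their equality cases. Every center of $w^\circ$
is at least $1$. Hence either $G(-m)>0$, or $m=0$ and the first bracket is
positive. For regular $G$, a common center would be a point $z\geq1$ with
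$G'(-z)=0$, which is excluded.
\end{proof}

In particular, splitting off the first site of a block with two or more sites
strictly lowers the cost. As $k\leq n$, \emph{an optimal partition has no empty
regime}.

We now interpolate $W$. Let $\kappa:[0,1]\to[0,n]$ be the piecewise affine
increasing function with $\kappa(P_i)=i$. For $\bu$ in the simplex
$\{0=:u_0\leq u_1\leq\cdots\leq u_{k-1}\leq u_k:=1\}$ and $\xi\in[0,1)$, define a
partition $\bi(\bu,\xi)$ by
\[
 i_r(\bu,\xi):=\lfloor\kappa(u_r)+\xi\rfloor .
\]
These partitions are the \emph{roundings} of $\bu$. Each of them occurs on a set
of $\xi$ of positive length.

\begin{definition}
The \emph{multi-cut risk profile} is
$\W(\bu):=\int_0^1W(\bi(\bu,\xi))\,d\xi$.
\end{definition}

The profile equals $W(\bi)$ at the point $(P_{i_1},\ldots,P_{i_{k-1}})$, and for
$k=2$ it is the polygon of \cite{np-onecut}. Moreover, $\min\W=\min W$, and $\bu$
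minimizes $\W$ if and only if all its roundings are optimal. We can write
\begin{equation}\label{eq:sum}
 \W(\bu)=\sum_{r=1}^k\hat c(u_{r-1},u_r),\qquad
 \hat c(u,v):=\int_0^1c\bigl(\lfloor\kappa(u)+\xi\rfloor,
                             \lfloor\kappa(v)+\xi\rfloor\bigr)\,d\xi .
\end{equation}

Label the point $(P_a,P_b)$ by $(a,b)$. The domain $\{0\leq u\leq v\leq1\}$ of
$\hat c$ is triangulated by
\begin{align*}
 U_{ij}&:=\operatorname{conv}\{(i-1,j-1),(i-1,j),(i,j)\},&&1\leq i\leq j\leq n,\\
 D_{ij}&:=\operatorname{conv}\{(i-1,j-1),(i,j-1),(i,j)\},&&1\leq i<j\leq n.
\end{align*}
A \emph{face} is a vertex, an edge or a triangle of this triangulation. Let
$u=P_{i-1}+\sigma p_i$ and $v=P_{j-1}+\tau p_j$ with $0\leq\sigma\leq\tau\leq1$.
Then
\[
 \hat c(u,v)=(1-\tau)c(i-1,j-1)+(\tau-\sigma)c(i-1,j)+\sigma c(i,j),
\]
and there is a similar formula for $\sigma\geq\tau$. So $\hat c$ is continuous
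and affine on each triangle, and the roundings of a point in the relative
interior of a face are the vertices of that face. The gradient is
\begin{equation}\label{eq:gradient}
 \nabla\hat c=\bigl(-R(i,j),\,L(i,j)\bigr)\ \text{ on }U_{ij},\qquad
 \nabla\hat c=\bigl(-R(i,j-1),\,L(i+1,j)\bigr)\ \text{ on }D_{ij}.
\end{equation}

Every interior edge is a side of some $D_{ij}$, whose three neighbours are
$U_{ij}$, $U_{i+1,j}$ and $U_{i,j-1}$. Cross the first two sides in the direction
of increasing $u$, and the third in the direction of increasing $v$. By
\eqref{eq:gradient}, the slope jumps by
\begin{equation}\label{eq:jumps}
 R(i,j)-R(i,j-1),\qquad R(i,j-1)-R(i+1,j),\qquad L(i+1,j)-L(i,j-1),
\end{equation}
respectively. A continuous piecewise affine function on a convex polygon is
convex if it is convex across every interior edge. Hence $\hat c$ is convex
whenever all the numbers in \eqref{eq:jumps} are nonnegative.

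\section{Lattice log-concavity gives convexity}\label{sec:lattice}

The masses are \emph{log-concave} if $p_{i+1}/p_i$ is nonincreasing, and
\emph{strictly log-concave} if this ratio is strictly decreasing. Each jump in
\eqref{eq:jumps} compares two blocks that are then ordered by likelihood ratio,
so one comparison lemma covers all of them. The treatment of the tail sums $A_s$
below follows the interval dominance argument of \cite{quah-strulovici}.

\begin{lemma}[Likelihood-ratio comparison]\label{lem:comparison}
Let $d\geq1$, and let $w,w'$ be weights on $\{0,\ldots,d\}$ with $w_0=w'_0=1$,
all positive except possibly $w'_d$. Suppose that $\eta_y:=w'_y/w_y$ is
nonincreasing. Then
\[
 M(w)\geq M(w').
\]
If $\eta_d<\eta_{d-1}$ and equality holds, then $w$ has exactly one center, and
it is also a center of $w^\circ$ and of $w'$. In particular, the inequality is
strict when $\eta_d<\eta_{d-1}$ and $G$ is regular.
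\end{lemma}

\begin{proof}
If $(w')^\circ=0$, then $M(w')=0<M(w)$. Otherwise, let $e\in\{d-1,d\}$ be the
last index with $w'_e>0$. Take any center $m$ of $w$ and any center $m'$ of
$(w')^\circ$, so that $m\geq0$ and $1\leq m'\leq e$.

If $m\geq m'$, Lemma~\ref{lem:atom} gives
\begin{equation}\label{eq:case-one}
 M(w)\geq G(-m)\geq G(-m')\geq M(w').
\end{equation}
Suppose instead that $m<m'$, and put $\delta_y:=G(y-m)-G(y-m')$. Using
$V(w^\circ)\leq J_{w^\circ}(m')$ and $V(w')\leq J_{w'}(m)$, we get
\begin{equation}\label{eq:case-two}
 M(w)-M(w')\geq J_w(m)-J_{w^\circ}(m')-J_{w'}(m)+J_{(w')^\circ}(m')
 =\sum_{y=1}^d(w_y-w'_y)\delta_y .
\end{equation}
We claim that
\[
 A_s:=\sum_{y=s}^ew'_y\delta_y\geq0,\qquad 1\leq s\leq e .
\]
Since $\delta_y>0$ for $y\geq m'$, this is clear when $s\geq m'$. For $s<m'$, let
$z:=\max\{m,s\}<m'$. The shape of $G$ gives $G(y-m)\geq G(y-z)$ for $y\geq s$ and
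$G(y-z)\leq G(y-m')$ for $y<s$. Therefore
\[
 A_s\geq\sum_{y=s}^ew'_y\bigl(G(y-z)-G(y-m')\bigr)
 \geq\sum_{y=1}^ew'_y\bigl(G(y-z)-G(y-m')\bigr)\geq0,
\]
where the last step uses that $m'$ is a center of $(w')^\circ$.

The numbers $q_y:=1/\eta_y$, $0\leq y\leq e$, are nondecreasing and $q_0=1$.
Summation by parts turns the right side of \eqref{eq:case-two} into
\[
 \sum_{s=1}^e(q_s-q_{s-1})A_s+\sum_{e<y\leq d}w_y\delta_y\geq0 .
\]
This proves the inequality.

Assume now that $\eta_d<\eta_{d-1}$. The last display is then strictly positive:
it contains $w_d\delta_d>0$ if $e=d-1$, and $(q_d-q_{d-1})w'_d\delta_d>0$ if
$e=d$. So $M(w)=M(w')$ forces $m\geq m'$ and equality throughout
\eqref{eq:case-one}. Thus $m=m'$. Since $m$ was an arbitrary center of $w$, that
center is unique. The remaining assertions follow from Lemma~\ref{lem:atom}.
\end{proof}

\begin{proposition}[Interlacing of marginal costs]\label{prop:interlacing}
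Let the masses be log-concave. For $1\leq i<j\leq n$,
\begin{equation}\label{eq:interlacing}
 R(i,j)\geq R(i,j-1)\geq R(i+1,j),\qquad
 L(i,j)\geq L(i+1,j)\geq L(i,j-1).
\end{equation}
If $G$ is regular, the first inequality in each chain is strict. If, in addition,
the masses are strictly log-concave and $j\geq i+2$, so is the second. For every
bowl-shaped $G$, neither $(R(i,n))_i$ nor $(L(1,j))_j$ has three equal
consecutive terms.
\end{proposition}

\begin{proof}
By reflection it suffices to treat $R$. For the first inequality, apply
Lemma~\ref{lem:comparison} with $d=j-i$ and $w_y=p_{i+y}/p_i$, where $w'$ is $w$
with its last weight replaced by $0$. Here $\eta_d=0<\eta_{d-1}$.

In the second inequality both sides vanish if $j=i+1$. Otherwise take $d=j-i-1$
and
\begin{equation}\label{eq:shifted}
 w_y=\frac{p_{i+y}}{p_i},\qquad w'_y=\frac{p_{i+1+y}}{p_{i+1}}.
\end{equation}
Then $\eta_y$ is a constant multiple of $p_{i+1+y}/p_{i+y}$. It is nonincreasing,
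and strictly decreasing for strictly log-concave masses.

For the last assertion, use \eqref{eq:shifted} with $d=n-i$ and $p_{n+1}:=0$.
Then $M(w)=R(i,n)$, $M(w')=R(i+1,n)$ and $\eta_d=0<\eta_{d-1}$. If
$R(i,n)=R(i+1,n)$, the lemma shows that the block $[i,n]$ has exactly one center
$i+m$, and that both $i+m$ and $i+1+m$ are centers of $[i+1,n]$. If also
$R(i+1,n)=R(i+2,n)$, the same argument shows that $[i+1,n]$ has exactly one
center, a contradiction.
\end{proof}

A \emph{transfer} lowers the size of one nonempty regime by one and raises the
size of another regime by one. Equivalently, it shifts a run of consecutive cuts
by one site, all in the same direction. A partition admits at most $k(k-1)$
transfers.

\begin{theorem}[Multi-cut convexity on a lattice]\label{thm:convexity}
Suppose that the masses are log-concave and $G$ is bowl-shaped. Then $\hat c$ is
convex, and the profile $\W$ is convex for every $2\leq k\leq n$. A partition is
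optimal if and only if no transfer lowers its risk.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:interlacing}, the jumps \eqref{eq:jumps} are
nonnegative. Hence $\hat c$ is convex, and so is $\W$ by \eqref{eq:sum}.

Suppose that no transfer lowers $W(\bi)$. Let $S\subseteq\{1,\ldots,k-1\}$ be
such that $\bi+\1_S$ is a partition, and split $S$ into maximal runs of
consecutive indices. Shifting one run alone is a transfer. No regime has its two
cuts in different runs, so the changes in risk add up and
$W(\bi+\1_S)\geq W(\bi)$. The same holds for $\bi-\1_S$.

If $|\kappa(u_r)-i_r|<1/2$ for all $r$, then $\bi(\bu,\xi)$ has the form
$\bi-\1_S$ for $\xi<1/2$ and the form $\bi+\1_S$ for $\xi\geq1/2$. Hence
$\W(\bu)\geq W(\bi)$. Thus $(P_{i_1},\ldots,P_{i_{k-1}})$ is a local minimizer of
the convex function $\W$, and $\bi$ is optimal. The converse is immediate.
\end{proof}

\begin{example}[Moving one cut at a time is not enough]
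Take $G(x)=x^2$ and the uniform law on $n=2k$ sites, with $k\geq3$. A regime of
size $s$ costs $(s^3-s)/(12n)$. The partition with sizes $(1,2,\ldots,2,3)$ is
not optimal, but the only transfer that improves it goes from the last regime to
the first and moves every cut. Permuting the sizes shows that none of the
$k(k-1)$ transfers can be left out of the test. For $k=3$ the levels are
$1,\frac52,5$, and every site is assigned to its nearest level. This partition
therefore satisfies Lloyd's conditions.
\end{example}

\section{Convexity controls the ties}\label{sec:ties}

We next describe the set of optimal partitions. Let $t_k$ be the coefficient of
$x^k$ in $(1+x+x^2)^k$, and let $F_1=F_2=1$, $F_{j+2}=F_{j+1}+F_j$.

\begin{theorem}[Tie bounds]\label{thm:ties}
Suppose that the masses are log-concave, $G$ is bowl-shaped and $2\leq k\leq n$.
Let $\bi$ and $\bi'$ be optimal partitions, with sizes $(s_r)$ and $(s'_r)$.
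\begin{enumerate}
\item We have $|s_r-s'_r|\leq2$ for all $r$, and there are at most $t_k$ optimal
partitions.
\item If $G$ is regular, then $|s_r-s'_r|\leq1$ for all $r$, and there are at
most $\binom{k}{\lfloor k/2\rfloor}$ optimal partitions.
\item If $G$ is regular and the masses are strictly log-concave, then also
$|i_r-i'_r|\leq1$ for all $r$, and there are at most $F_{k+1}$ optimal
partitions.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the convex set of minimizers of $\W$, and let $K_r$ be its
image under $\bu\mapsto(u_{r-1},u_r)$. The summands in \eqref{eq:sum} are convex
and their sum is constant on $\mathcal M$, so each of them is affine on
$\mathcal M$. Hence $\hat c$ is affine on the convex set $K_r$. The roundings of
a point of $\mathcal M$ are optimal, so $K_r$ is a union of faces. Its vertices
are the pairs $(a,b)=(i_{r-1},i_r)$ that come from optimal partitions, and they
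all satisfy $a<b$.

We begin with the two outer regimes. If $(0,b)$ and $(0,b')$ lie in $K_1$ and
$b<b'$, the slopes $L(1,b+1),\ldots,L(1,b')$ of $\hat c(0,\cdot)$ coincide.
Proposition~\ref{prop:interlacing} gives $b'-b\leq2$, and $b'-b\leq1$ for regular
$G$. The last regime is treated by reflection.

Now let $1<r<k$. Since $\hat c$ is convex and piecewise affine, it has an affine
minorant that touches it at a relative interior point of $K_r$, and therefore on
all of $K_r$. So there are $\rho,\lambda\in\R$ such that every vertex $(a,b)$ of
$K_r$ minimizes
\[
 c(a,b)+\rho P_a-\lambda P_b\qquad\text{over }0\leq a\leq b\leq n .
\]
Such a vertex has $1\leq a<b\leq n-1$. Comparing it with $(a\pm1,b)$ and
$(a,b\pm1)$ gives
\[
 R(a+1,b)\leq\rho\leq R(a,b),\qquad L(a+1,b)\leq\lambda\leq L(a+1,b+1).
\]
Let $m\in[a+1,b]$ be a (real) center of the block $[a+1,b]$. By
Lemma~\ref{lem:atom} and its reflection,
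\[
 G(a+1-m)\leq\rho\leq G(a-m),\qquad G(b-m)\leq\lambda\leq G(b+1-m).
\]
For a block with one site the two lower bounds are trivial. The two upper bounds
are strict when $G$ is regular. It follows that $\rho=G(-\alpha)$ and
$\lambda=G(\beta)$ for unique $\alpha,\beta\geq0$, which do not depend on the
vertex, and that
\[
 m-a-1\leq\alpha\leq m-a,\qquad b-m\leq\beta\leq b+1-m .
\]
Adding these inequalities eliminates the center:
\begin{equation}\label{eq:width}
 (b-a)-1\leq\alpha+\beta\leq(b-a)+1,
\end{equation}
with strict inequality on the right for regular $G$. This proves the bounds on
$|s_r-s'_r|$ in (1) and (2).

Each size is thus confined to three consecutive integers, or to two in the
regular case. The sizes add up to $n$ and determine the partition. So the number
of optimal partitions is bounded by a coefficient of $(1+x+x^2)^k$, respectively
of $(1+x)^k$. These coefficient sequences are symmetric and unimodal, which
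completes the proof of (1) and (2).

Under the assumptions of (3), we show that $K_r$ is a single face. Suppose first
that $K_r$ has interior points. It is then a union of triangles, and if there are
several, two of them share an edge. One of these two is some $D_{ij}$. Its vertex
$(i,j-1)$ lies in $K_r$, so $j\geq i+2$. By Proposition~\ref{prop:interlacing},
all three jumps in \eqref{eq:jumps} are positive. This is impossible because
$\hat c$ is affine on $K_r$.

Suppose next that $K_r$ is a segment that contains two consecutive edges, meeting
at $(a,b)$. They cannot be horizontal, since $R(a,b)>R(a+1,b)$. They cannot be
vertical, since $L(a+1,b)<L(a+1,b+1)$. If they are diagonal, their collinearity
means $p_b/p_a=p_{b+1}/p_{a+1}$, which contradicts strict log-concavity because
$a<b$. Hence $K_r$ is a single face, and $|i_r-i'_r|\leq1$.

Every optimal partition can now be written as $\bi^0+\varepsilon$, where $\bi^0$
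is fixed and $\varepsilon\in\{0,1\}^{k-1}$. For $1<r<k$, the patterns
$(\varepsilon_{r-1},\varepsilon_r)=(0,1)$ and $(1,0)$ give values of $s_r$ that
differ by two. By (2), at least one of them never occurs. Let $a_\ell$ be the
largest possible number of binary words of length $\ell$ when one of these two
patterns is forbidden at each pair of adjacent positions. One value of the last
letter determines the preceding letter, so $a_\ell\leq a_{\ell-1}+a_{\ell-2}$.
Since $a_0=1$ and $a_1=2$, we obtain $a_{k-1}\leq F_{k+1}$.
\end{proof}

For $k=2$, part (2) says that the optimal cut is unique up to one adjacent tie.
For larger $k$, the ties allowed by the theorem do occur.

\begin{proposition}[Sharpness]\label{prop:sharp}
For every $k\geq2$, each of the three counts in Theorem~\ref{thm:ties} is
attained: the first for $G(x)=|x|$, the second for every regular loss, and the
third for $G(x)=x^2$.
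\end{proposition}

\begin{proof}
Take $G(x)=|x|$ and the uniform law on $n=2k$ sites. A regime of size $s$ costs
$\lfloor s^2/4\rfloor/n\geq(s-1)/n$, with equality exactly for $s\in\{1,2,3\}$.
The optimal partitions are therefore those whose sizes all lie in $\{1,2,3\}$,
and there are $t_k$ of them.

Next take a regular loss and the uniform law on $n=k+\lfloor k/2\rfloor$ sites.
The risk is a symmetric function of the sizes. By Theorem~\ref{thm:ties}(2), any
two sizes in an optimal partition differ by at most one. So $\lfloor k/2\rfloor$
of them equal $2$, the others equal $1$, and all
$\binom{k}{\lfloor k/2\rfloor}$ arrangements are optimal.

Finally let $G(x)=x^2$. For a large integer $N$, put $y_0:=1$,
$y_r:=y_{r-1}+N+4^r$ for $1\leq r\leq k$, and $n:=y_k$. Define the masses, up to
normalization, by
\[
 \log\frac{p_{j+1}}{p_j}=-\frac{\theta_r}{N^2}-\frac{j}{N^4},
 \qquad y_{r-1}\leq j<y_r,
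\]
where $0=\theta_1\leq\cdots\leq\theta_k\leq5\cdot4^k$ will be chosen below. These
masses are strictly log-concave. In what follows, the implied constants depend
only on $k$.

On a block $[i,i+d]\subseteq[y_{r-1},y_r]$ with $d=N+O(1)$, we have
$p_{i+t}/p_i=1-\theta_rtN^{-2}+O(N^{-2})$. The uniform law on $\{0,\ldots,d\}$
has variance $d(d+2)/12$, so the conditional mean of $X$ on this block is
\[
 i+\frac d2-\frac{\theta_r}{12}+O(N^{-1}).
\]
The weighted variance identity, as in \cite[Proposition~2.1]{np-onecut}, gives
\[
 R(i,j)=\E[X-i\mid i\leq X\leq j]\;\E[X-i\mid i<X\leq j]
\]
and the reflected formula for $L$. Consequently,
\begin{equation}\label{eq:asymptotics}
 \sqrt{R(i,i+d)}=\frac d2+\frac14-\frac{\theta_r}{12}+O(N^{-1}),\qquad
 \sqrt{L(i,i+d)}=\frac d2+\frac14+\frac{\theta_r}{12}+O(N^{-1}).
\end{equation}

Consider the partitions $i_r=y_r-1+\varepsilon_r$ with
$\varepsilon\in\{0,1\}^{k-1}$. Call $\varepsilon$ a \emph{zigzag} if every letter
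in an odd position is at least as large as its neighbours. For these words the
recursion in the preceding proof is an equality, so there are $F_{k+1}$ of them.
Let $g_r$ be the change in risk when $\varepsilon_r$ passes from $0$ to $1$ while
its neighbours equal $0$ if $r$ is odd, and equal $1$ if $r$ is even.

By \eqref{eq:update}, $g_r/p_{y_r}$ is the value of $L$ on a block contained in
$[y_{r-1},y_r]$ minus the value of $R$ on a block contained in $[y_r,y_{r+1}]$.
Each block omits at most one site of the corresponding interval. Hence
$g_r/p_{y_r}$ is a continuous function of $\theta_r$ and $\theta_{r+1}$ alone. By
\eqref{eq:asymptotics}, it has the sign of
\[
 \theta_r+\theta_{r+1}-18\cdot4^r-6e_r+O(N^{-1})
\]
for some fixed $e_r\in\{-1,0,1\}$. Suppose that $0\leq\theta_r\leq5\cdot4^r$. For
large $N$ this expression is negative at $\theta_{r+1}=10\cdot4^r$ and positive
at $\theta_{r+1}=20\cdot4^r$. We can therefore choose $\theta_2,\ldots,\theta_k$
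in turn, with $\theta_r\leq\theta_{r+1}\leq5\cdot4^{r+1}$, so that every $g_r$
vanishes.

Every zigzag is reached from the zero word by raising first its odd letters and
then its even letters. So all zigzags have the same risk. If
$\kappa(u_r)-(y_r-1)$ lies in $(\frac12,1)$ for odd $r$ and in $(0,\frac12)$ for
even $r$, then all roundings of $\bu$ are zigzags. The convex function $\W$ is
thus constant on an open set, and this constant must be its minimum. All
$F_{k+1}$ zigzags are optimal.
\end{proof}

\section{Cumulative log-concavity: one cut and several cuts}
\label{sec:cumulative}

We return to the hypothesis of \cite{np-onecut}, that $(P_i)$ and $(T_i)$ are
log-concave. It orders the tails of the law stochastically, but not by likelihood
ratio. With one cut only tails occur, and for convex losses the stochastic order
is enough. The monotonicity of $\delta_y$ used below is the same fact that orders
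the centers in \cite[Proposition~2.9]{np-convex}.

\begin{theorem}[One cut under convex loss]\label{thm:one-cut}
Suppose that $(P_i)$ and $(T_i)$ are log-concave and that $G$ is convex and
bowl-shaped. Then $R(i,n)$ is nonincreasing in $i$, $L(1,i)$ is nondecreasing in
$i$, and the profile for $k=2$ is convex. If $G$ is strictly convex, both
sequences are strictly monotone, and there is either one optimal cut or two
adjacent ones.
\end{theorem}

\begin{proof}
By \eqref{eq:update}, the slope of the profile on $[P_{i-1},P_i]$ is
$L(1,i)-R(i,n)$. By reflection, it suffices to compare $R(i,n)$ with $R(i+1,n)$.
Since $R(n-1,n)>0=R(n,n)$, we may assume $i\leq n-2$. Take the weights
\eqref{eq:shifted} with $d=n-i$ and $p_{n+1}=T_{n+1}:=0$. Let $m$ be a center of
$w$ and $m'$ a center of $(w')^\circ$. The inequalities \eqref{eq:case-one} and
\eqref{eq:case-two} were derived without the assumption on $\eta$, so they remain
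available.

If $m\geq m'$, then \eqref{eq:case-one} gives $R(i,n)\geq R(i+1,n)$. In the case
of equality, both $i+m$ and $i+1+m$ are centers of $[i+1,n]$. This is impossible
for strictly convex $G$.

If $m<m'$, the convexity of $G$ makes $\delta_y=G(y-m)-G(y-m')$ nondecreasing in
$y$. Let $Y$ and $Y'$ have laws proportional to $w^\circ$ and $(w')^\circ$, and
let $\omega$ and $\omega'$ be the total masses of these weights. Since
$T_{j+1}/T_j$ is nonincreasing,
\[
 \Pp(Y\geq s)=\frac{T_{i+s}}{T_{i+1}}\geq\frac{T_{i+1+s}}{T_{i+2}}=\Pp(Y'\geq s)
 \quad(1\leq s\leq d),\qquad
 \omega=\frac{T_{i+1}}{p_i}\geq\frac{T_{i+2}}{p_{i+1}}=\omega'.
\]
Moreover $\E\delta_{Y'}\geq0$, because $m'$ is a center of $(w')^\circ$. Thus
\[
 \sum_{y\geq1}w_y\delta_y=\omega\,\E\delta_Y\geq\omega\,\E\delta_{Y'}
 \geq\omega'\,\E\delta_{Y'}=\sum_{y\geq1}w'_y\delta_y ,
\]
and \eqref{eq:case-two} gives $R(i,n)\geq R(i+1,n)$. For strictly convex $G$, the
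sequence $(\delta_y)$ is strictly increasing. Since $\Pp(Y=d)>0=\Pp(Y'=d)$, the
first inequality in the display is then strict. Finally, a polygon with strictly
increasing slopes attains its minimum at one vertex or along one edge.
\end{proof}

The next two results explain why the earlier sections assume more.

\begin{proposition}[Log-concave masses are necessary]\label{prop:necessary}
Let $G$ be regular and $4\leq k\leq n$. Then $\W$ is convex if and only if the
masses are log-concave.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:convexity}. Conversely, let $\W$ be convex and
$1\leq i\leq n-2$. Fix $u_1\in(P_{i-1},P_i)$, $u_3\in(P_{i+1},P_{i+2})$ and
$u_r=1$ for $r\geq4$, and let $u_2$ increase through $P_i$. Near this value
$(u_1,u_2)$ stays in $U_{ii}\cup D_{i,i+1}$, where $\hat c=0$. Meanwhile
$(u_2,u_3)$ passes from $D_{i,i+2}$ to $U_{i+1,i+2}$. By \eqref{eq:gradient},
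convexity implies $R(i,i+1)\geq R(i+1,i+2)$. Lemma~\ref{lem:comparison} with
$d=1$ shows that $M((1,q))$ is strictly increasing in $q>0$. Hence
$p_{i+1}/p_i\geq p_{i+2}/p_{i+1}$.
\end{proof}

Under the cumulative hypothesis, near uniqueness itself fails as soon as there
are two cuts. The construction uses a second-variation test for symmetric
quantizers, as in Flury's study of principal points \cite{flury}.

\begin{proposition}[Distant optima with two cuts]\label{prop:distant}
Let $G(x)=x^2$ and $k=3$. For every $C>0$ there is a finite lattice law with
log-concave $(P_i)$ and $(T_i)$ that has two optimal partitions with
$|s_1-s'_1|>C$.
\end{proposition}

\begin{proof}
Let
\[
 f(x):=\begin{cases}(4+|x|)/5,&|x|\leq1,\\ e^{1-|x|},&|x|\geq1,\end{cases}
 \qquad \Phi(x):=\int_{-\infty}^xf ,
\]
and let $Z$ have the density $5f/19$. The continuous function $f/\Phi$ equals $1$
on $(-\infty,-1]$ and decreases wherever $f$ does. It also decreases on $(0,1)$,
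where $f'\Phi\leq14/25<16/25\leq f^2$. So $\Phi$ is log-concave, and by symmetry
so is the survival function of $Z$. In particular, $\E[Z-t\mid Z>t]$ is
nonincreasing.

A minimizer of $\E\min_{r\leq3}(Z-m_r)^2$ consists of three distinct levels, each
equal to the mean of its cell. The cells are separated by the midpoints
$z_1<z_2$ of consecutive levels. We claim that $z_1+z_2\neq0$. Otherwise the
levels are $-2t,0,2t$, where $t=z_2$ satisfies $\E[Z-t\mid Z>t]=t$. The only
solution is $t=1$. Let $\varphi(s)$ be the error of the levels $s-2,s,s+2$. Then
\[
 \varphi'(s)=2s+4\,\Pp(Z>1+s)-4\,\Pp(Z<-1+s),\qquad
 \varphi''(0)=2-8\cdot\frac5{19}<0 .
\]
So $s=0$ is not a minimum, and the claim follows.

Let $X_N$ be obtained by conditioning $Z$ on $[-B,B]$, where $B=N+1/(2N)$, and
rounding to the nearest multiple of $1/N$. Up to a constant factor, its
cumulative sequence consists of equally spaced values of $\Phi-\Phi(-B)$. On
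$(-B,\infty)$ the logarithmic derivative of this function is
\[
 \frac{f}{\Phi}\cdot\frac{\Phi}{\Phi-\Phi(-B)},
\]
a product of positive nonincreasing functions. Hence the cumulative sequence is
log-concave, and by symmetry so is the survival sequence.

The law of $X_N$ converges to that of $Z$ in the quadratic Wasserstein distance.
For any fixed levels, the square root of the error is $1$-Lipschitz in this
distance. Optimal levels for $X_N$ therefore form a minimizing sequence for $Z$;
compare \cite{pollard}. This sequence is bounded, by Fatou's lemma and because
three levels approximate $Z$ strictly better than two. Along a subsequence it
converges to optimal levels for $Z$, with midpoints $z_1,z_2$.

In an optimal partition each site is assigned to a nearest level, so the
positions of the two cuts converge to $z_1$ and $z_2$. The mirror image of the
partition is also optimal, and its cuts converge to $-z_2$ and $-z_1$. The sizes
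of the two first regimes differ by $N(|z_1+z_2|+o(1))$, which tends to infinity.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a finite lattice law with log-concave masses, convexity in cumulative-mass
coordinates depends neither on the number of cuts nor on the quadratic form of
the loss. It follows from one likelihood-ratio comparison between the marginal
costs of end atoms. Convexity in turn gives a local test for optimality, and it
replaces the single adjacent tie of the one-cut problem by three sharp bounds on
the number of optimal partitions.

Log-concavity of the cumulative and survival sequences suffices for one cut under
convex loss, but not for two cuts, even under quadratic loss. Infinite and
unequally spaced supports are not covered by the results above.

\end{document}
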